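# Eigenvalues and the 1-norm convergence of the Power Method for nonreversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Power Method for an arbitrary stochastic $n\times n$ matrix with a unique stationary state. Let $\kappa$ be the 1-norm condition number of this state, and let $t_{\rm rel}$ be the inverse of the absolute spectral gap. We show that the eigenvalues within distance $c/\kappa$ of the unit circle are simple, well separated and well conditioned, with constants independent of the matrix and its size. Consequently, the total variation mixing time lies between $\frac12\max\{\kappa,t_{\rm rel}\}$ and $C(\kappa+t_{\rm rel})\ln m$, where $m=2+\min\{\kappa,n\}$. We also prove a trace formula, which recovers the worst-case error of the method from the eigenvalues, up to an additive $\epsilon$ and a delay of $O(\kappa\ln(m/\epsilon))$ iterations. A pair of matrices with the same characteristic polynomial shows that the logarithm cannot be removed from either result.

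*Keywords:* Power Method, stochastic matrices, mixing time, Perron–Frobenius theory, pseudospectra

## 1. Introduction

### 1.1. Motivation

The stationary state $x^*$ of a column-stochastic matrix $A$ can be approximated by the Power Method (PM), $x_{t+1}=Ax_t$, or by averages of its iterates. Nesterov and Nemirovski [12] compared these approaches in the 1-norm. They observed that the Jordan form predicts a delay of order $n$ before PM starts to converge. They then proved that there is no such delay if $A$ has a positive row. This leaves a general question: what do the eigenvalues of a stochastic matrix say about a finite number of steps of PM?

For nonreversible chains, the usual answer is that they say little, since the eigenvectors can be arbitrarily ill conditioned [20]. The second eigenvalue gives a lower bound on the mixing time [11], but the general upper bounds based on eigenvalues grow linearly with the dimension [9,19]. Other upper bounds replace eigenvalues by singular values, and in the 1-norm they involve the smallest coordinate of $x^*$ [5,8,14]. See [7,21] for recent work on singular values.

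Averaging is much better understood. Assume that $x^*$ is unique, and let $\kappa$ be the smallest constant such that

$$\|x-x^*\|_1\le\kappa\,\|x-Ax\|_1 \tag{1.1}$$

for all real $x$ with unit sum of coordinates. Averaging needs $\Theta(\kappa)$ steps to halve the error (Section 2). For irreducible chains, this number is equivalent to the length of optimal stopping rules [2], and to the largest expected time to hit a set of stationary mass at least $\frac14$ [13,15]. For lazy *reversible* chains, it is also equivalent to the number $\tau$ of steps needed by PM [1,15]. The last equivalence fails in general: the lazy walk on a directed cycle has $\kappa=\Theta(n)$ and $\tau=\Theta(n^2)$. The known general description of $\tau$ by hitting times uses moving targets [18].

We prove that, up to a logarithm, *the only possible reason for PM to be slower than averaging is an eigenvalue close to the unit circle*. Let $t_{\rm rel}=1/(1-|\lambda_2|)$ and $m=2+\min\{\kappa,n\}$. Then every stochastic matrix with a unique stationary state satisfies

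$$\tfrac12\max\{\kappa,t_{\rm rel}\}\ \le\ \tau\ \le\ C(\kappa+t_{\rm rel})\ln m, \tag{1.2}$$

where $C$ is an absolute constant. This bound does not depend on the dimension, the eigenvectors, or the coordinates of $x^*$.

After an initial period, the eigenvalues determine even the *value* of the error. Let $d(t)$ be the total variation distance to $x^*$ after $t$ steps from the worst starting state. Under the same assumption, for $\epsilon\in(0,1)$, $L\ge C\epsilon^{-1}\kappa\ln(n/\epsilon)$ and $t\ge C\epsilon^{-2}L\ln n$, we show that

$$\Big|\,d(t)-\frac1L\sum_{s=t}^{t+L-1}\big(1-\operatorname{tr}A^s\big)_+\Big|\le\epsilon. \tag{1.3}$$

Theorem 4 gives a dimension-independent version of this formula. It also extends the upper bound lemma of Diaconis and Shahshahani [6], in its eigenvalue form, from symmetric random walks on groups to all chains with a unique stationary state. The price is an additive $\epsilon$ and a delay of $O(\kappa\ln(m/\epsilon))$ steps.

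These results come from a quantitative form of the Frobenius theorem on eigenvalues of modulus one. Its qualitative predecessors are the Niiro–Sawashima theorem (see [16, Chapter V]) and the theorems on quasi-compactness of Markov operators [10,22]. We borrow two devices from that theory: domination of the resolvent by a positive one, and truncation to a bounded density. The new point is that the whole annulus of width $c/\kappa$ can be controlled with absolute constants.

### 1.2. Contents

Section 2 collects the properties of $\kappa$. In Section 3 we describe the spectrum and the resolvent near the unit circle. Section 4 contains the proof of (1.2), and Section 5 is devoted to the trace formula. In Section 6 we show that the logarithmic factors are necessary.

### 1.3. Notation

We denote by $e_j$ the coordinate vectors and by $e$ the vector of ones. Let $E_0=\{y\in R^n:\langle e,y\rangle=0\}$. For a complex matrix $B$, the norms $\|B\|_1$ and $\|B\|_2$ are the induced ones, $\|B\|_F$ is the Frobenius norm, and $\operatorname{sp}B$ is the spectrum. For real $B$, following [12], we put

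$$\|B\|_{01}=\max\{\|By\|_1:\ y\in E_0,\ \|y\|_1\le1\}.$$

Throughout, $n\ge2$, and $A\ge0$ is an $n\times n$ matrix with $A^Te=e$. We assume that exactly one probability vector $x^*$ satisfies $Ax^*=x^*$. The chain may be periodic and may have transient states. Let $\Pi=x^*e^T$, and let $|\lambda_2|$ be the spectral radius of $A$ on $E_0$. Define

$$\tau=\min\{t:\ \|A^t\|_{01}\le\tfrac12\},\qquad d(t)=\tfrac12\|A^t-\Pi\|_1,\qquad \bar d(t)=\tfrac12\sum_jx_j^*\|A^te_j-x^*\|_1 .$$

The values $\tau=\infty$ and $t_{\rm rel}=\infty$ are allowed. The functions $d$ and $\bar d$ are nonincreasing, and $\bar d(t)\le d(t)\le\|A^t\|_{01}\le2d(t)$.

By $(X_t)$ we denote the chain with transition matrix $A$ and initial distribution $x^*$. The letters $c$ and $C$, and the constants in $O(\cdot)$, stand for positive absolute constants, which may change from line to line. We do not try to optimize them.

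## 2. Conditioning of the stationary state

Since $x^*$ is unique, $I-A$ is invertible on $E_0$. Let $G$ be equal to this inverse on $E_0$, and let $Gx^*=0$. Then $(I-A)G=I-\Pi$, and the constant in (1.1) is $\kappa=\|G\|_{01}$. This is the condition number of Seneta [17]. It can be computed by one matrix inversion and formula (5.3) of [12].

We use the two averaging schemes of [12]. They are given by the stochastic matrices

$$M_N=\frac1{N+1}\sum_{s=0}^NA^s,\qquad R_\alpha=\alpha\big((1+\alpha)I-A\big)^{-1}=\sum_{s\ge0}\frac{\alpha}{(1+\alpha)^{s+1}}A^s,\quad\alpha>0 .$$

The following facts are standard.

**Lemma 1.**

1. *We have $\kappa\ge\frac12$, and $|1-\lambda|\ge1/\kappa$ for every eigenvalue $\lambda\ne1$.*
2. *Let $p$ be a polynomial with nonnegative coefficients and $p(1)=1$. If $\|p(A)\|_{01}\le1-\eta$ with $\eta>0$, then $\kappa\le p'(1)/\eta$.*
3. *For all $N\ge0$ and $\alpha>0$,*

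$$\|M_N-\Pi\|_1\le\frac{4\kappa}{N+1},\qquad\|R_\alpha-\Pi\|_1\le4\alpha\kappa. \tag{2.1}$$

**Proof.** Item 1 holds since $\|I-A\|_1\le2$ and the spectral radius of $G$ on $E_0$ is at most $\kappa$.

For $y\in E_0$ we have $\|y-A^sy\|_1\le s\|y-Ay\|_1$. Hence $\eta\|y\|_1\le\|y-p(A)y\|_1\le p'(1)\|y-Ay\|_1$, which is Item 2.

Finally, $Ge_j=G(e_j-x^*)$, so $\|G\|_1\le2\kappa$. It remains to use the identities

$$M_N-\Pi=\frac{(I-A^{N+1})G}{N+1},\qquad R_\alpha-\Pi=\alpha(I-R_\alpha)G.\qquad\square$$

Thus, the best averaging scheme halves the error in $\Theta(\kappa)$ steps. In Item 2 one can take for $\eta$ the sum of the row minima of $p(A)$ [12, Section 5]. So every certificate of uniqueness from Theorem 2 of [12] gives an explicit bound on $\kappa$.

## 3. Eigenvalues near the unit circle

Let us fix

$$\alpha=10^{-5}/\kappa,\qquad\delta=10^{-10}/\kappa .$$

For a complex $\zeta$ with $|\zeta|=1$, consider

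$$S=\alpha\big((1+\alpha)I-\bar\zeta A\big)^{-1}=\sum_{s\ge0}\frac{\alpha\bar\zeta^{\,s}}{(1+\alpha)^{s+1}}A^s,\qquad T=S^3 .$$

Clearly, $|S_{ij}|\le(R_\alpha)_{ij}$, and $R_\alpha$ is close to a matrix of rank one. This leaves only two possibilities for $T$.

**Lemma 2.** *Either $\|T\|_1\le0.9995$, or $T=ab^T+E$ with $\|a\|_1\|b\|_\infty\le1$ and $\|E\|_1\le\frac1{16}$.*

**Proof.** Form a matrix $S_0$ by reducing the modulus of each entry $S_{ij}$ to $\min\{|S_{ij}|,x_i^*\}$, keeping its argument. Then $|(S-S_0)_{ij}|\le((R_\alpha)_{ij}-x^*_i)_+$. By (2.1), $\|S-S_0\|_1\le2\alpha\kappa$. Both $S$ and $S_0$ have 1-norm at most one. Therefore

$$\|T-S_0^3\|_1\le6\alpha\kappa<0.0005 .$$

Write $S_0=DK$, where $D=\operatorname{diag}(x^*)$ and $|K_{ij}|\le1$. Then $S_0^3=UFV$ with

$$U=DKD^{1/2},\qquad F=D^{1/2}KD^{1/2},\qquad V=D^{1/2}K .$$

Since $x^*$ is a probability vector, for every $y$ we have

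$$\|Uy\|_1\le\|y\|_2,\qquad\|Vy\|_2\le\|y\|_1,\qquad\|F\|_F\le1 .$$

In particular, $\|UBV\|_1\le\|B\|_2$ for every matrix $B$.

Let $\sigma=\|F\|_2$. If $\sigma\le0.999$, we get the first alternative. Otherwise, let $F_1$ be the leading term of the singular value decomposition of $F$. Then $\|F-F_1\|_2\le\sqrt{1-\sigma^2}<0.045$, and the second alternative holds with $ab^T=UF_1V$. $\square$

**Lemma 3.** *The matrix $T$ has at most one eigenvalue of modulus at least $0.9997$, counted with algebraic multiplicity. If $0.9997\le|v|\le2$ and $v\notin\operatorname{sp}T$, then*

$$\|(vI-T)^{-1}\|_1\le C\Big(1+\frac1{\operatorname{dist}(v,\operatorname{sp}T)}\Big). \tag{3.1}$$

**Proof.** In the first case of Lemma 2, both claims follow from the Neumann series. Consider the second case. For $|v|\ge\frac12$, put $B=(vI-E)^{-1}$, so that $\|B\|_1\le3$. Define

$$\varphi(v)=v\,(1-b^TBa)=v-\sum_{j\ge0}v^{-j}\,b^TE^ja .$$

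By the formulas for a rank-one update,

$$\det(vI-T)=\det(vI-E)\,\frac{\varphi(v)}v,\qquad(vI-T)^{-1}=B+\frac v{\varphi(v)}\,Bab^TB. \tag{3.2}$$

For $|v|,|u|\ge\frac12$ we have $|v^{-j}-u^{-j}|\le j2^{j+1}|v-u|$. Hence, on the set $|v|\ge\frac12$, the map $v\mapsto v-\varphi(v)$ is Lipschitz with constant

$$\sum_{j\ge1}j2^{j+1}16^{-j}=\tfrac{16}{49}<\tfrac12 .$$

Thus $\varphi$ is injective there and its derivative does not vanish. In view of (3.2), this proves the first claim.

Now let $\frac34\le|v|\le2$ and $|\varphi(v)|\le\frac18$. Then $u\mapsto u-\varphi(u)$ is a contraction of the closed disc with center $v$ and radius $2|\varphi(v)|$ into itself. Its fixed point is an eigenvalue of $T$. Consequently, for all $v$ with $\frac34\le|v|\le2$,

$$|\varphi(v)|\ge\min\{\tfrac18,\ \tfrac12\operatorname{dist}(v,\operatorname{sp}T)\}.$$

Now (3.1) follows from (3.2). $\square$

Let us return to the matrix $A$.

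**Theorem 1.** *Let $A$ be a stochastic matrix with a unique stationary state.*

1. *Every closed disc of radius $8\delta$ centered on the unit circle contains at most one eigenvalue of $A$, counted with algebraic multiplicity.*
2. *For all $z\notin\operatorname{sp}A$ with $|z|\ge1-8\delta$,*

$$\|(zI-A)^{-1}\|_1\le C\Big(\kappa+\frac1{\operatorname{dist}(z,\operatorname{sp}A)}\Big). \tag{3.3}$$

**Proof.** Put $f(u)=\alpha/(1+\alpha-u)$. The eigenvalues of $T$, with multiplicities, are the numbers $f(\bar\zeta\lambda)^3$, where $\lambda$ runs over the eigenvalues of $A$. Since $8\delta\le10^{-4}\alpha$,

$$0.9997\le|f(u)|^3\le2\qquad\text{if }|u-1|\le8\delta .$$

So Item 1 follows from Lemma 3.

If $|z|\ge1+8\delta$, then the left-hand side of (3.3) is at most $1/(8\delta)$. It remains to consider $z=r\zeta$ with real $r$ and $|r-1|\le8\delta$. Let $\rho=f(r)\in[\frac12,2]$ and $v=\rho^3$.

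Take $\lambda\in\operatorname{sp}A$ and put $u=\bar\zeta\lambda$. Then $\operatorname{Re}f(u)>0$, while both nonreal cube roots of $v$ have real part $-\rho/2$. Therefore

$$|v-f(u)^3|\ge\frac{\rho^2}4\,|\rho-f(u)|=\frac{\rho^3}4\cdot\frac{|r-u|}{|1+\alpha-u|}\ge\frac{\rho^3}4\cdot\frac{|z-\lambda|}{2\alpha+|z-\lambda|}.$$

Thus $\operatorname{dist}(v,\operatorname{sp}T)\ge c\min\{1,\operatorname{dist}(z,\operatorname{sp}A)/\alpha\}$. On the other hand, $\rho I-S=\frac\rho\alpha(rI-\bar\zeta A)S$. Hence

$$(rI-\bar\zeta A)^{-1}=\frac\rho\alpha\,S\,(\rho^2I+\rho S+S^2)\,(vI-T)^{-1}.$$

Since $\|S\|_1\le1$, inequality (3.3) follows from (3.1). $\square$

**Remark 1.** The left-hand side of (3.3) is always at least $1/\operatorname{dist}(z,\operatorname{sp}A)$. Thus, near the unit circle, the pseudospectra at levels below $c/\kappa$ look like those of a normal matrix. In particular, let $\|\Delta\|_1\le c/\kappa$, and let $z$ be an eigenvalue of $A+\Delta$ with $|z|\ge1-8\delta$. Then $\operatorname{dist}(z,\operatorname{sp}A)\le C\|\Delta\|_1$.

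By the Frobenius theorem, the eigenvalues of modulus one form a group. This property is also stable.

**Theorem 2.** *Let $A$ be as in Theorem 1, and let $0<g\le c/\kappa$, where $c$ is a sufficiently small absolute constant. If $\lambda,\mu\in\operatorname{sp}A$ and $|\lambda|,|\mu|\ge1-g$, then $\operatorname{dist}(\lambda\mu,\operatorname{sp}A)\le Cg$.*

**Proof.** Let $A^Ty=\lambda y$ with $\|y\|_\infty=|y_j|=1$. We regard $y$ as a function on the states. We have $|\lambda|^s\le\langle|y|,A^se_j\rangle$. Average this inequality over $0\le s\le N=\lceil32\kappa\rceil$. For small $c$, (2.1) gives

$$\langle|y|,x^*\rangle\ge1-Ng-\tfrac18\ge\tfrac34 .$$

Further, $\mathbf E[y(X_s)\mid X_0]=\lambda^sy(X_0)$. So, with $\zeta=\lambda/|\lambda|$,

$$\mathbf E\,|y(X_s)-\zeta^sy(X_0)|^2=2(1-|\lambda|^s)\,\mathbf E\,|y(X_0)|^2\le2sg .$$

Define $y'$ and $\zeta'$ in the same way for $\mu$. Put $\xi=\zeta\zeta'$, $h_i=y_iy_i'$ and $x_i=x_i^*\bar h_i$. Since $|h_i|\ge|y_i|+|y_i'|-1$, we have $\|x\|_1\ge\frac12$. Moreover,

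$$\|A^sx-\xi^sx\|_1\le\mathbf E\,|h(X_s)-\xi^sh(X_0)|\le\sqrt{8sg}.$$

Let $\beta=128g$. The probability weights $\beta(1+\beta)^{-s-1}$, $s\ge0$, have mean $1/\beta$. By Jensen's inequality,

$$\big\|\beta\big((1+\beta)I-\bar\xi A\big)^{-1}x-x\big\|_1\le\sqrt{8g/\beta}=\tfrac14 .$$

Hence $\|(zI-A)^{-1}\|_1\ge1/(2\beta)$ at $z=(1+\beta)\xi$. For small $c$, the term $C\kappa$ in (3.3) is at most $1/(4\beta)$, and we get $\operatorname{dist}(z,\operatorname{sp}A)\le C\beta$. Finally, $|z-\lambda\mu|\le\beta+2g$. $\square$

## 4. Complexity of Power Method

Let us call an eigenvalue *slow* if $|\lambda|\ge1-\delta$, and denote the set of slow eigenvalues by $\Lambda$. Let $\Pi_\lambda$ be the spectral projector of $\lambda$, so that $\Pi_1=\Pi$. Define

$$P_t=\sum_{\lambda\in\Lambda}\lambda^t\,\Pi_\lambda,\qquad Z(t)=\sum_{\lambda\in\Lambda}\lambda^t .$$

Both are real, since $\Lambda$ is closed under conjugation. Recall that $m=2+\min\{\kappa,n\}$.

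**Lemma 4.** *The slow eigenvalues are simple, and their mutual distances exceed $5\delta$. Moreover, $|\Lambda|\le Cm$, $\|\Pi_\lambda\|_1\le C$ for $\lambda\in\Lambda$, and*

$$\|A^t-P_t\|_1\le Cm^2\exp(-\delta t/2),\qquad t\ge\kappa. \tag{4.1}$$

**Proof.** Denote $Q(z)=(zI-A)^{-1}$. By Theorem 1, an eigenvalue with $|\lambda|\ge1-3\delta$ is simple, and its distance to any other eigenvalue exceeds $5\delta$. The radial projections of such eigenvalues onto the unit circle are also more than $5\delta$ apart. So their number is at most $\min\{n,C/\delta\}\le Cm$. Integrating $Q$ over the circle $|z-\lambda|=\delta$ and using (3.3), we get $\|\Pi_\lambda\|_1\le C$ for $\lambda\in\Lambda$.

Let $\Omega$ be the union of the disc $|z|<1-2\delta$ and the discs $|z-\lambda|<\delta/2$, taken over all eigenvalues with $1-3\delta\le|\lambda|<1-\delta$. It contains exactly those eigenvalues which are not slow. Its boundary $\Gamma$ has length at most $C$ and lies in the annulus $1-2\delta\le|z|\le1-\delta/2$. The distance from $\Gamma$ to $\operatorname{sp}A$ is at least $\delta/2$. Thus $\|Q(z)\|_1\le C\kappa$ on $\Gamma$. By the Cauchy formula and integration by parts,

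$$A^t-P_t=\frac1{2\pi\mathrm i}\oint_\Gamma z^tQ(z)\,dz=\frac1{2\pi\mathrm i\,(t+1)}\oint_\Gamma z^{t+1}Q(z)^2\,dz. \tag{4.2}$$

The first integral gives the bound $C\kappa\exp(-\delta t/2)$.

Let us estimate $\int_\Gamma\|Q(z)\|_1^2\,|dz|$. The arcs of the small circles have total length at most $\pi n\delta$, so they contribute at most $Cn\kappa$. For $z=(1-2\delta)\zeta\in\Gamma$ with $|\zeta|=1$, put $z'=(1+\delta)\zeta$. The identity $Q(z)=Q(z')+(z'-z)Q(z)Q(z')$ gives $\|Q(z)\|_1\le C\|Q(z')\|_1$. By Parseval's identity and the inequality $\|A^s\|_F^2\le n$,

$$\int_{|\zeta|=1}\|Q(z')\|_1^2\,|d\zeta|\le n\int_{|\zeta|=1}\|Q(z')\|_F^2\,|d\zeta|=2\pi n\sum_{s\ge0}\frac{\|A^s\|_F^2}{(1+\delta)^{2s+2}}\le Cn^2\kappa .$$

Hence, for $t\ge\kappa$, the second integral in (4.2) gives the bound $Cn^2\exp(-\delta t/2)$. The smaller of the two bounds implies (4.1). $\square$

Thus, the total influence of all nontrivial Jordan blocks becomes small after $O(\kappa\ln m)$ steps, whatever their sizes are. We can now prove (1.2).

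**Theorem 3.** *For every stochastic matrix with a unique stationary state,*

$$\tfrac12\max\{\kappa,t_{\rm rel}\}\le\tau\le C(\kappa+t_{\rm rel})\ln m .$$

**Proof.** For the lower bound we may assume $\tau<\infty$. By submultiplicativity, $\kappa\le\sum_{t\ge0}\|A^t\|_{01}\le2\tau$. Also,

$$1-\tau/t_{\rm rel}\le|\lambda_2|^\tau\le\|A^\tau\|_{01}\le\tfrac12 .$$

For the upper bound, Lemma 4 shows that for $t\ge\kappa$,

$$\|A^t\|_{01}\le\|A^t-\Pi\|_1\le Cm\exp(-t/t_{\rm rel})+Cm^2\exp(-\delta t/2).\qquad\square$$

For example, if $\operatorname{sp}A\subset[0,1]$, then $t_{\rm rel}\le\kappa$ by Lemma 1, and $\kappa/2\le\tau\le C\kappa\ln(2+\kappa)$. So, up to the logarithm, the equivalence of mixing and hitting times [1,15] needs only the location of the spectrum, and not reversibility.

For comparison, the general estimate of [9] is $\tau=O(n\,t_{\rm rel}\ln(1+t_{\rm rel}))$. For irreducible chains, $\kappa\le\sum_{\lambda\ne1}(1-\lambda)^{-1}\le n\,t_{\rm rel}$ [17]. So Theorem 3 is at worst a factor $O(\ln n)$ weaker than that estimate, and it is always within a factor $O(\ln m)$ of the truth.

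**Remark 2.** Let $\mathcal L$ be the generator of a continuous-time chain with a unique stationary state. Let $\kappa_{\mathcal L}$ be the 1-norm of its inverse on $E_0$, and let $\gamma$ be the smallest value of $-\operatorname{Re}\lambda$ over its nonzero eigenvalues. Apply Theorem 3 to $I+\mathcal L/K$ and let $K\to\infty$. We find that the mixing time lies between $\frac12\max\{\kappa_{\mathcal L},1/\gamma\}$ and $C(\kappa_{\mathcal L}+1/\gamma)\ln n$.

## 5. Trace formula

The matrix $P_t$ still depends on the eigenvectors. Let us eliminate them. Fix an integer $k\ge1$, and put $N=\lceil1/\delta\rceil$ and $W=kN$. Define probability weights $w_0,\dots,w_W$ by

$$w(u)=\sum_{s=0}^Ww_su^s=\Big(\frac{1+u+\dots+u^N}{N+1}\Big)^k .$$

Note that $w_s=w_{W-s}$. Since $M_N^k-\Pi=(M_N-\Pi)^k$, inequality (2.1) gives

$$\|w(A)-\Pi\|_1\le2^{-k}. \tag{5.1}$$

These weights separate the slow eigenvalues. Indeed, for distinct $\lambda,\mu\in\Lambda$ we have $|1-\lambda\bar\mu|\ge|\lambda-\mu|>5\delta$. Therefore

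$$\Big|\sum_sw_s\mu^s\lambda^{W-s}\Big|=\Big|\frac{\lambda^{N+1}-\mu^{N+1}}{(N+1)(\lambda-\mu)}\Big|^k\le2^{-k},\qquad|w(\lambda\bar\mu)|\le2^{-k}. \tag{5.2}$$

**Theorem 4.** *Let $A$ be a stochastic matrix with a unique stationary state. Let $\epsilon\in(0,1)$ and $k\ge C\ln(m/\epsilon)$, where $C$ is a sufficiently large absolute constant. Then the following statements hold for all $t\ge W$.*

1. *A late power of $A$ is close to a combination of the early ones:*

$$\Big\|A^{t+2W}-\sum_{s=0}^Ww_s\,Z(t+s)\,A^{2W-s}\Big\|_1\le\epsilon. \tag{5.3}$$

2. *The function $\Phi(t)=\sum_sw_s\,(1-Z(t+s))_+$ satisfies*

$$d(t+2W)-\epsilon\ \le\ \Phi(t)\ \le\ \bar d(t)+\epsilon\ \le\ d(t)+\epsilon. \tag{5.4}$$

3. *We have*

$$d(t+2W)\le\frac12\Big(\sum_{\lambda\in\Lambda\setminus\{1\}}|\lambda|^{2t}\Big)^{1/2}+\epsilon. \tag{5.5}$$

*If $k\ge C\ln(n/\epsilon)$, then Items 1 and 2 also hold with $Z(s)$ replaced by $\operatorname{tr}A^s$.*

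**Proof.** Put $\eta=m^3\exp(-k/3)$. It is enough to prove all claims with errors $O(\eta)$. Since $W\ge\kappa$ and $\delta W\ge k$, Lemma 4 gives

$$\|A^s-P_s\|_1=O(\eta/m),\qquad s\ge W. \tag{5.6}$$

1. Consider the polynomial $\psi(u)=\sum_sw_sZ(t+s)u^{2W-s}$. All its exponents are at least $W$, and the sum of the moduli of its coefficients is at most $|\Lambda|\le Cm$. By (5.6),

$$\Big\|\psi(A)-\sum_{\lambda\in\Lambda}\psi(\lambda)\Pi_\lambda\Big\|_1=O(\eta).$$

For $\lambda\in\Lambda$ we have

$$\psi(\lambda)=\lambda^W\sum_{\mu\in\Lambda}\mu^t\sum_sw_s\mu^s\lambda^{W-s}.$$

The term with $\mu=\lambda$ equals $\lambda^{t+2W}$. So, by (5.2),

$$|\psi(\lambda)-\lambda^{t+2W}|\le Cm2^{-k}. \tag{5.7}$$

Since $\sum_{\lambda\in\Lambda}\|\Pi_\lambda\|_1\le Cm$, we get $\|\psi(A)-P_{t+2W}\|_1=O(\eta)$. One more application of (5.6) proves (5.3).

2. By (5.1), the matrix $\sum_sw_sA^{2W-s}=A^Ww(A)$ is within $2^{-k}$ of $\Pi$. Subtract it from $\psi(A)$ and recall that all powers of $A$ have unit 1-norm. We obtain

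$$d(t+2W)\le\frac12\sum_sw_s\,|Z(t+s)-1|+O(\eta). \tag{5.8}$$

The first term on the right equals $\Phi(t)+\frac12(\psi(1)-1)$. By (5.7) with $\lambda=1$, it is $\Phi(t)+O(\eta)$. This is the first inequality in (5.4).

For the second one, let $Y$ be the entrywise positive part of $\Pi-P_t$. Since $A^s\ge0$,

$$1-Z(t+s)=\operatorname{tr}\big((\Pi-P_t)A^s\big)\le\operatorname{tr}(YA^s).$$

The right-hand side is nonnegative. Therefore

$$\Phi(t)\le\operatorname{tr}(Y\Pi)+\operatorname{tr}\big(Y(w(A)-\Pi)\big). \tag{5.9}$$

By (5.6), the first term is

$$\sum_jx_j^*\sum_i\big(x_i^*-(P_t)_{ij}\big)_+\le\bar d(t)+O(\eta).$$

Each $\Pi_\lambda$ has rank one, so $\sum_i\max_j|(\Pi_\lambda)_{ij}|=\|\Pi_\lambda\|_1\le C$. Hence $\sum_i\max_jY_{ij}\le Cm$. The second term in (5.9) is thus at most $Cm\|w(A)-\Pi\|_1=O(\eta)$.

3. By (5.2),

$$\sum_sw_s\,(Z(t+s)-1)^2=\sum_{\lambda,\mu\in\Lambda\setminus\{1\}}(\lambda\bar\mu)^t\,w(\lambda\bar\mu)\le\sum_{\lambda\in\Lambda\setminus\{1\}}|\lambda|^{2t}+Cm^22^{-k}.$$

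It remains to apply the Cauchy–Schwarz inequality in (5.8).

The last claim holds since $m\le2n$ and $|\operatorname{tr}A^s-Z(s)|\le n(1-\delta)^s\le n\exp(-k)$ for $s\ge W$. $\square$

**Remark 3.** The proofs of Theorem 1, Lemma 4 and Theorem 4 use only (2.1) and $\kappa\ge\frac12$. So $\kappa$ can be replaced in them by any upper bound. Let two matrices, each with a unique stationary state, have the same characteristic polynomial, and let $\kappa$ bound both condition numbers. Then they have the same function $\Phi$. Their errors $d'$ and $d''$ therefore satisfy

$$d''(t+2W)\le d'(t)+2\epsilon,\qquad t\ge W,\qquad W=O(\kappa\ln(m/\epsilon)). \tag{5.10}$$

At slightly later times, the shift in (5.4) can be dropped. For this we use the known argument of entropy increments (see, e.g., [4]).

**Lemma 5.** *For integers $t,u\ge1$, we have $\bar d(t)-\bar d(t+u)\le\sqrt{u\ln n/(2t)}$.*

**Proof.** Let $H(t)$ be the conditional entropy of $X_t$ given $X_0$. Then $H(0)=0$ and $H(t)\le\ln n$. By stationarity and the Markov property,

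$$H(t+u)-H(t)=I(X_u;X_{t+u}\mid X_0)=\mathbf E\,\mathrm{KL}\big(A^te_{X_u}\,\big\|\,A^{t+u}e_{X_0}\big).$$

For $u=1$, this quantity is nonincreasing in $t$ by the data processing inequality. Thus $H$ is concave, and $H(t+u)-H(t)\le u\ln n/t$. The inequalities of Pinsker and Jensen give

$$\tfrac12\,\mathbf E\,\|A^te_{X_u}-A^{t+u}e_{X_0}\|_1\le\sqrt{u\ln n/(2t)} .$$

The claim follows by the triangle inequality. $\square$

**Corollary 1.** *Let $A$ be a stochastic matrix with a unique stationary state, and let $\epsilon\in(0,1)$. Then (1.3) holds for all integers $L\ge C\epsilon^{-1}\kappa\ln(n/\epsilon)$ and $t\ge C\epsilon^{-2}L\ln n$.*

**Proof.** Use the version of Theorem 4 with traces and with the smallest admissible $k$. By the choice of $L$, we may assume $W\le\epsilon L$. The numbers $(1-\operatorname{tr}A^s)_+$ belong to $[0,1]$. So the average in (1.3) differs from $\frac1L\sum_{r=t}^{t+L-1}\Phi(r)$ by at most $W/L\le\epsilon$. For $t\le r<t+L$, (5.4) gives

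$$\bar d(t+3L)-\epsilon\le\Phi(r)\le d(t)+\epsilon .$$

On the other hand, (5.4) at time $t-2W$ and Lemma 5 imply

$$d(t)\le\bar d(t-2L)+2\epsilon\le\bar d(t+3L)+3\epsilon .$$

This proves (1.3) with error $5\epsilon$. It remains to rescale $\epsilon$. $\square$

## 6. Lower bounds

Let us show that the logarithm cannot be removed, even if we know the whole spectrum.

**Theorem 5.** *Let $q$ be a sufficiently large odd integer.*

1. *For every $\gamma\in(0,1/q]$, there is a stochastic $q\times q$ matrix with $\kappa=\Theta(q)$, $t_{\rm rel}=\Theta(1/\gamma)$ and $\tau\ge c\gamma^{-1}\ln q$.*
2. *There are stochastic matrices $A'$ and $A''$ of size $q(q-1)/2+1$, with the same characteristic polynomial and with condition numbers in $[2q,20q]$, such that*

$$d'(t)\le\exp(-t/(2q))\ \text{ for all }t,\qquad d''(t)\ge\tfrac34\ \text{ for }t\le cq\ln q .$$

**Proof.** Let $\omega=\exp(2\pi\mathrm i/q)$. For a nonnegative function $\nu$ on $\mathbb Z_q$, put $\hat\nu(j)=\sum_a\nu(a)\omega^{ja}$. Let $K_\nu$ be the circulant with entries $\nu(a-b)$, and let $J$ be the cyclic shift, $Je_b=e_{b+1}$. The matrix

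$$B_\nu=J\big((1-\gamma)I+\gamma K_\nu\big)$$

has eigenvalues $\omega^j(1-\gamma+\gamma\hat\nu(j))$, $j\in\mathbb Z_q$.

As in [3], choose $\ell=\lceil128\ln q\rceil$ independent uniform elements of $\mathbb Z_q$, and let $\mu$ be their empirical distribution. Apply Hoeffding's inequality to the real and imaginary parts of $\hat\mu(j)$. For each $j\ne0$, the probability of $|\hat\mu(j)|>\frac14$ is at most $4\exp(-\ell/64)\le4q^{-2}$. So we can fix $\mu$ with $|\hat\mu(j)|\le\frac14$ for all $j\ne0$.

1. Consider $B_\mu$. Its eigenvalues with $j\ne0$ have moduli in $[1-\frac54\gamma,\,1-\frac34\gamma]$. Hence its only stationary state is the uniform one, and $t_{\rm rel}=\Theta(1/\gamma)$. All entries of $\frac1q\sum_{s<q}B_\mu^s$ are at least $(1-\gamma)^q/q\ge1/(4q)$. The eigenvalue with $j=1$ is within $8/q$ of one. By Lemma 1, $q/8\le\kappa\le2q$.

In $t$ steps, the chain moves by $t$ plus a sum of the chosen elements. The number of summands is binomial with mean $\gamma t$. Let $r=\lfloor\theta\ell\rfloor$, where $\theta\in(0,1)$ is a small absolute constant. The number of possible sums with at most $r$ summands is at most

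$$\binom{\ell+r}r\le\exp\big(\theta\ell\,(1+\ln(2/\theta))\big)\le\sqrt q .$$

If $t\le r/(8\gamma)$, then by Markov's inequality there are at most $r$ summands with probability at least $\frac78$. Thus

$$d(t)\ge\tfrac78-q^{-1/2}\ge\tfrac34\qquad\text{for }t\le c\gamma^{-1}\ln q. \tag{6.1}$$

2. Take $\gamma=1/q$ and $p=(q-1)/2$. Define

$$\nu_0(a)=\frac1{2q},\qquad\nu_i(a)=\frac1q\Big(\frac12+2\operatorname{Re}\big(\hat\mu(i)\omega^{-ia}\big)\Big),\quad i=1,\dots,p .$$

These functions are nonnegative and have total mass $\frac12$. So the columns of each $B_{\nu_i}$ sum to $1-\gamma/2$. For $j\ne0$, we have $\hat\nu_i(j)=\hat\mu(j)$ if $j=\pm i$, and $\hat\nu_i(j)=0$ otherwise.

Let $A'$ have the diagonal blocks $(1),B_{\nu_1},\dots,B_{\nu_p}$. Let $A''$ have the diagonal blocks $B_\mu$, $(1-\gamma/2)$, and $p-1$ copies of $B_{\nu_0}$. In both matrices, put the missing mass $\gamma/2$ of each column outside the first block into the first row.

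Both matrices are stochastic and block triangular. Each of them has the following eigenvalues:

- the eigenvalue $1$ once, and $1-\gamma/2$ with multiplicity $p$;
- for every $j\ne0$, the eigenvalue $\omega^j(1-\gamma+\gamma\hat\mu(j))$, together with $p-1$ copies of $\omega^j(1-\gamma)$.

In view of the eigenvalue $1-\gamma/2$, both condition numbers are at least $2q$.

All entries in the first row of $A'$ are at least $\gamma/2$. So $\|A'\|_{01}\le1-\gamma/2$. This gives the bound on $d'$ and, by Lemma 1, the inequality $\kappa(A')\le2q$.

The chain $A''$ enters the block $B_\mu$ within $2q$ steps with probability at least $\frac12$. Hence the row minima of $\frac1q\sum_{s<q}(A'')^{2q+s}$ sum to at least $\frac18$, and Lemma 1 gives $\kappa(A'')\le20q$. Starting inside the block $B_\mu$, we get the bound on $d''$ from (6.1). $\square$

Item 1 shows that the upper bound of Theorem 3 is attained, up to a constant factor, for all orders of magnitude of $\kappa$ and $t_{\rm rel}\ge\kappa$. Item 2 shows that, for fixed $\epsilon\le\frac14$, the delay $W$ in (5.4) and (5.10) cannot be replaced by $o(\kappa\ln m)$. Finally, $A'$ has the eigenvalue $1-1/\kappa(A')$ with multiplicity $p$. So the width of the annulus in Theorem 1 also has the right order.
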